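# An Elementary Consistency Proof for the Wavelet Least Squares Regression Estimator with Twice Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong $L_2$ consistency theorem of Douas, Laroussi and Kharfouchi for a hard thresholded wavelet regression estimator under right and left censoring. Covering numbers and Vapnik–Chervonenkis theory are replaced by one quantile partition and Hoeffding's inequality. The printed theorem needs a correction: its proof uses an unbiasedness property that fails under its hypotheses, and no estimator is consistent under those hypotheses alone. We find the limit of the estimator under weaker hypotheses, and this limit is the regression function whenever the unbiasedness property holds.

**Keywords:** non-parametric regression, twice censored data, hard thresholding, bounded variation, strong consistency.

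The regression function $m(x)=\mathbf E(Y|X=x)$ minimizes the mean squared prediction error, so it is natural to estimate it by minimizing an empirical version of that error. In Model I of Patilea and Rolin (2006) [12], the response is censored on the right and the result is then censored on the left. The empirical error is computed from the uncensored observations, each weighted by the inverse of its estimated probability of being seen. Following the work of Kohler, Máthé and Pintér (2002) [9] on right censoring, Messaci (2010) [10] studied local averaging in this model, and Kebabi, Laroussi and Messaci (2011) [7] studied least squares. For complete data, the hard thresholding of Donoho and Johnstone (1994) [3] was adapted to random designs by Kohler (2003) [8]; see also Györfi et al. (2002) [5, Chapter 18].

Douas, Laroussi and Kharfouchi (2023) [4, Theorem 2.1] combine these two lines of work. Their proof, the only one we know for this estimator, imports five results from [5]: Theorems 9.1, 9.4 and 9.5 and Lemmas 13.1 and 18.1. The proof below uses none of them. It rests on the observation that the truncated estimator has total variation $o(n)$, and that the uniform law of large numbers for such functions takes a few lines. The only external results used are Hoeffding's inequality and, as in [4], the convergence of the product-limit estimators.

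The individual devices are classical. Bracketing goes back to Blum [1] and DeHardt [2]. The union bound over sets of cells is the argument behind the Bretagnolle–Huber–Carol inequality (see [13]). Morvai, Kulkarni and Nobel [11] control the cellwise oscillations of a regression estimate by its variation. The sparsity of step functions and the view of thresholding as penalized least squares come from [5, 8], and we prove what we need of them.

The statement printed in [4] is false if taken literally (Proposition 2.4). We prove its conclusion under the unbiasedness property asserted and used in [4], and we determine the limit when that property fails. Section 1 describes the model and the estimator, Section 2 states the results, and Section 3 proves them.

## 1. Model and recalls

### 1.1. Model

As in [4], $X$ takes values in $[0,1]$ and has an arbitrary law $\mu$, $\mathbf EY^2<\infty$, and $R,L$ are positive censoring variables. We observe i.i.d. copies $(X_i,Z_i,A_i)$ of $(X,Z,A)$, where

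$$Z=\max(Y\wedge R,L),\qquad A=\begin{cases}0&\text{if } L<Y<R,\\ 1&\text{if } L<R\le Y,\\ 2&\text{if } Y\wedge R\le L.\end{cases}$$

For a random variable $V$, let $F_V$ be its distribution function, $S_V=1-F_V$, and $I_V,T_V$ the lower and upper endpoints of its support. The hypotheses of [4] are:

- $H_1$: $Y$, $R$, $L$ are independent.
- $H_2$: $(L,R)$ and $(X,Y)$ are independent.
- $H_3$: for some $I>I_L$ and $T<T_R$, we have $I\le Z\le T$ a.s. on $\{A=0\}$.
- $H_4$: $F_L$ has no jump in $(0,\infty)$.
- $H_5$: $T_R\le T_Y\le T_L<\infty$ and $I_Y\le I_L<I_R$.

We need only the following consequence of $H_5$:

- $H_5'$: $b:=\max(T_Y,T_L)<\infty$ and $I_L<I_R$.

From now on $H_1$–$H_4$ and $H_5'$ are assumed. Then $0\le Z\le b$, and the weight

$$W=\frac{1_{\{A=0\}}}{S_R(Z)F_L(Z)}$$

is bounded by $w:=1/(S_R(T)F_L(I))<\infty$. On $\{A=0\}$ we have $Z=Y\in[I,T]$. For $y\in[I,T]$ we have $\mathbf P(L<y<R)=F_L(y)S_R(y)>0$. Conditioning on $(X,Y)$ therefore gives, for measurable $h\ge0$,

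$$\mathbf E\,[W h(X,Z)]=\mathbf E\,\big[1_{\{I\le Y\le T\}}\,h(X,Y)\big].\tag{1}$$

In [4], at formula (1) and again in the treatment of the term $Q^*_{n,3}$, the weighted mean is taken to be unbiased:

$$\mathbf E\,[W h(X,Z)]=\mathbf E\,h(X,Y)\quad\text{for all measurable } h\ge 0.\tag{U}$$

By (1), property (U) means exactly that $I\le Y\le T$ a.s. This contradicts $H_5$, which gives $T<T_R\le T_Y$. It is compatible with $H_5'$. For example, take $L$ uniform on $[1,7]$, $R$ uniform on $[3,4]$, and any pair $(X,Y)$ with $2\le Y\le 7/2$, these three being independent.

To treat both situations at once, put

$$p(x)=\mathbf P(I\le Y\le T\,|\,X=x),\qquad m^*(x)=\frac{\mathbf E\,(Y1_{\{I\le Y\le T\}}\,|\,X=x)}{p(x)}\in[0,b],$$

with $0/0=0$. Under (U), $p=1$ and $m^*=m$. By (1) and the usual orthogonality of conditional means, the risk $Q(f)=\mathbf E\,[W|f(X)-Z|^2]$ of a bounded function $f$ satisfies

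$$Q(f)-Q(m^*)=\int|f-m^*|^2\,p\,d\mu .\tag{2}$$

### 1.2. Estimation and properties

Let $Z'_1<Z'_2<\cdots$ be the distinct values among $Z_1,\dots,Z_n$. Put $D_{kj}=\#\{i:Z_i=Z'_j,\ A_i=k\}$, $N_j=\#\{i:Z_i\le Z'_j\}$ and $N_0=0$. The product-limit estimators, written so as to allow ties, are

$$\hat F_n(t)=\prod_{Z'_j>t}\Big(1-\frac{D_{2j}}{N_j}\Big),\qquad \hat S_n(t)=\prod_{Z'_j\le t}\Big(1-\frac{D_{1j}}{n\hat F_n(Z'_j-)-N_{j-1}}\Big).$$

Set $\hat W_i=1_{\{A_i=0\}}/(\hat S_n(Z_i)\hat F_n(Z_i))$, or $0$ if the denominator vanishes. Let $W_i$ be the true weights. All we use about these estimators is that

$$\max_{i\le n}|\hat W_i-W_i|\to0\quad\text{a.s.}\tag{3}$$

Under $H_5$, this is immediate from $W_i\le w$ and the uniform convergences $\hat S_n\to S_R$ and $\hat F_n\to F_L$ that [4] quotes from [12]. The rest of this subsection checks that $H_5'$ is enough.

Let $\nu_k(ds)=\mathbf P(Z\in ds,A=k)$. Patilea and Rolin prove that, for any i.i.d. sample with $\nu_0(\{0\})=\nu_1(\{0\})=0$, the functions $\hat F_n$ and $\hat S_n$ converge uniformly, a.s., to the product integrals

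$$F_\infty(t)=\prod_{s>t}\Big(1-\frac{\nu_2(ds)}{F_Z(s)}\Big),\qquad S_\infty(t)=\prod_{s\le t}\Big(1-\frac{\nu_1(ds)}{F_\infty(s-)-F_Z(s-)}\Big).$$

See [12, Theorem 6.1, proof of Lemma 6.3(i), and Corollary 6.4(b)], with $R$ as the lifetime, so that the labels $0$ and $1$ are exchanged. The condition at $0$ holds because $Z>L\geq 0$ when $A\ne2$.

By independence,

$$F_Z=F_{Y\wedge R}F_L,\qquad \nu_2(ds)=F_{Y\wedge R}(s)F_L(ds),\qquad \nu_1(ds)=F_L(s-)S_Y(s-)F_R(ds).$$

Hence $F_\infty(t)=F_\infty(t-)=F_L(t)$ whenever $t>I_L$ and $F_{Y\wedge R}(t)>0$. Since $I_L<I_R$, this covers $F_R$-almost every point. At such points the denominator in $S_\infty$ equals $F_L(s-)S_Y(s-)S_R(s-)$. So if $S_Y(t-)>0$, the ratio in $S_\infty$ is $F_R(ds)/S_R(s-)$ on $[0,t]$, and $S_\infty(t)=S_R(t)$.

Almost surely, each uncensored observation $t=Y_i=Y_i\wedge R_i$ satisfies $t>I_L$, $F_{Y\wedge R}(t)>0$ and $S_Y(t-)>0$. At these observations, therefore, $S_\infty F_\infty=S_RF_L\ge1/w$, and (3) follows.

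### 1.3. Wavelet bases

Identify a function $f$ with the vector $(f(X_i))_{i\le n}$, write $\mathbf Z=(Z_i)_{i\le n}$, and set

$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^n\hat W_iu_iv_i,\qquad Q_n(f)=\|f-\mathbf Z\|_n^2 .$$

Thus $Q_n$ is the least squares criterion of [4]. Fix an integer $M\ge0$ and $\alpha\in(0,1)$. All polynomials below have degree at most $M$. Let $\mathcal F_n$ be the class of piecewise polynomials on at most $4n^{1-\alpha}$ intervals.

The wavelet system is not written out in [4], whose proof appeals to that of [5, Chapter 18]. We recall its construction, using the inner product that belongs to $Q_n$. Remark 3.1 covers other readings.

Start from $[0,1]$. At each level, cut every interval containing two or more distinct design points into two intervals that share those points as evenly as possible. After $\lceil\log_2n\rceil$ levels, all distinct design points are separated.

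Working modulo functions of norm zero, choose an orthonormal basis of the polynomials on $[0,1]$. For each interval $C$ that is cut, add an orthonormal basis of the functions that vanish off $C$, are polynomial on each of its two parts, and are orthogonal to the polynomials on $C$. These are the *wavelets of $C$*, and there are at most $M+1$ of them. By induction on the level, the functions chosen so far form an orthonormal basis of the piecewise polynomials on the current partition. So the final system $f_1,\dots,f_K$ spans all functions, modulo those of norm zero.

Let $\hat c_j=\langle\mathbf Z,f_j\rangle_n$ and let $\delta_n\ge0$ be a threshold. Among the indices with $|\hat c_j|>\delta_n$, keep the $\lfloor n^{1-\alpha}\rfloor$ with the largest $|\hat c_j|$, or all of them if there are fewer. Call this set $\hat J$. The estimator of [4, (9) and (14)] is

$$\tilde m_n=\sum_{j\in\hat J}\hat c_jf_j,\qquad m_n=\mathbf T_{[0,M_n]}\tilde m_n,\qquad M_n=\max_{i\le n}Z_i,\tag{4}$$

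where $\mathbf T_{[0,t]}(x)=\min(\max(x,0),t)$. Each $f_j$ has at most three breakpoints, so $\tilde m_n\in\mathcal F_n$. The further truncation at $B_n=\log n$ in [4] has no effect once $\log n\ge b$.

## 2. Results

**Theorem 2.1.** *Assume $H_1$–$H_4$ and $H_5'$ (in particular, $H_1$–$H_5$ suffice). Let $m_n$ be given by (4), with $\delta_n^2\log n\to0$. Then*

$$\int|m_n-m^*|^2\,p\,d\mu\to0\quad\text{a.s.}\tag{5}$$

*In particular, if* (U) *holds, then*

$$\int|m_n-m|^2\,d\mu\to0\quad\text{a.s.}\tag{6}$$

*More generally, if $p>0$ $\mu$-a.e., then (6) holds if and only if $m^*=m$ $\mu$-a.e.*

Formula (6) is the conclusion of [4, Theorem 2.1]. The parameters allowed there, $\alpha\in(0,1/2)$ and $\delta_n\le(\log n+1)^{-2}$, are a special case of ours.

The proof uses two lemmas, the second of which is deterministic. We write $\mathrm{TV}(f)$ for the total variation of $f$ on $[0,1]$.

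**Lemma 2.2.** *Let $(X_i,\xi_i)$ be i.i.d. copies of $(X,\xi)$, where $\xi$ is bounded and nonnegative. Put*

$$\Delta_n(f)=\frac1n\sum_{i=1}^n\xi_if(X_i)-\mathbf E\,[\xi f(X)].$$

*If $a>0$ and $v_n=o(n)$, then $\sup\{|\Delta_n(f)|:\ 0\le f\le a,\ \mathrm{TV}(f)\le v_n\}\to0$ a.s.*

**Lemma 2.3.** *Let $g$ be constant on each of $r$ intervals partitioning $[0,1]$, and let $s_n=(M+1)r\lceil\log_2n\rceil$. If $n\ge2$ and $s_n\le n^{1-\alpha}$, then*

$$Q_n(\tilde m_n)\le Q_n(g)+s_n\delta_n^2 .$$

The last result shows that the correction to the printed statement cannot be avoided, however the estimator is defined.

**Proposition 2.4.** *No sequence of estimators based on $(X_i,Z_i,A_i)_{i\le n}$ satisfies (6) for every distribution obeying $H_1$–$H_5$.*

## 3. Proofs

*Proof of Lemma 2.2.* By rescaling, assume $\xi\le1$ and $a=1$. Choose positive integers $q=q_n$ with $v_n/q\to0$ and $q/n\to0$. Cut $[0,1]$ at the quantiles of $\mu$ of orders $1/q,\dots,(q-1)/q$, and make each cut point a cell of its own. There are fewer than $2q$ cells, and each is a single point or an interval of mass at most $1/q$.

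Let $f^-\le f\le f^+$ be the cellwise infimum and supremum of $f$. The oscillations of $f$ on the cells add up to at most $v_n$, and they vanish on single points. Hence $\int(f^+-f^-)\,d\mu\le v_n/q$, and so

$$\Delta_n(f^-)-v_n/q\ \le\ \Delta_n(f)\ \le\ \Delta_n(f^+)+v_n/q .$$

The cellwise constant functions with values in $[0,1]$ form a cube, whose vertices are the indicators $1_U$ of unions of cells. Since $\Delta_n$ is linear,

$$\sup_f|\Delta_n(f)|\le\max_U|\Delta_n(1_U)|+v_n/q .$$

Hoeffding's inequality [6] states that the mean of $n$ i.i.d. variables with values in $[0,1]$ differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. There are at most $4^q$ sets $U$, none of them random, so

$$\mathbf P\Big(\max_U|\Delta_n(1_U)|>\varepsilon\Big)\le2\cdot4^{q}e^{-2n\varepsilon^2}.$$

Since $q=o(n)$, this is summable for every $\varepsilon>0$. The Borel–Cantelli lemma completes the proof. □

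*Proof of Lemma 2.3.* Let $J=\{j:\langle g,f_j\rangle_n\ne0\}$. If $g$ is constant on $C$, it is orthogonal to the wavelets of $C$. At each level, $g$ is nonconstant on at most $r-1$ intervals. Hence

$$|J|\le(M+1)\big(1+(r-1)\lceil\log_2n\rceil\big)\le s_n .$$

By its definition, $\hat J$ maximizes $\sum_j(\hat c_j^2-\delta_n^2)$ over index sets of size at most $n^{1-\alpha}$. Therefore

$$Q_n(\tilde m_n)=\|\mathbf Z\|_n^2-\sum_{j\in\hat J}\hat c_j^2\le\|\mathbf Z\|_n^2-\sum_{j\in J}\hat c_j^2+s_n\delta_n^2\le Q_n(g)+s_n\delta_n^2 .$$

The last step holds because $\|\mathbf Z\|_n^2-\sum_{j\in J}\hat c_j^2$ is the squared distance from $\mathbf Z$ to the span of $(f_j)_{j\in J}$, which contains $g$ up to a function of norm zero. □

*Proof of Theorem 2.1.* Since $\tilde m_n\in\mathcal F_n$ and truncation preserves monotonicity, $m_n$ consists of at most $4(M+1)n^{1-\alpha}$ monotone pieces with values in $[0,b]$. Each piece and each junction contributes at most $b$ to the variation. Hence $m_n$ belongs to

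$$\mathcal V_n=\{f:\ 0\le f\le b,\ \mathrm{TV}(f)\le8b(M+1)n^{1-\alpha}\}.$$

For $f\in\mathcal V_n$, replacing $\hat W_i$ by $W_i$ changes $Q_n(f)$ by at most $b^2\max_i|\hat W_i-W_i|$, which tends to $0$ by (3). Next, expand

$$W|f(X)-Z|^2=W\,f^2(X)-2WZ\,f(X)+WZ^2 .$$

Since $\mathrm{TV}(f^2)\le2b\,\mathrm{TV}(f)$, Lemma 2.2 applies to the three terms, with $\xi=W$, $WZ$ and $WZ^2$. Thus

$$\varepsilon_n:=\sup_{f\in\mathcal V_n}|Q_n(f)-Q(f)|\to0\quad\text{a.s.}\tag{7}$$

Fix an outcome for which (7) holds, and a step function $g:[0,1]\to[0,b]$. For large $n$ we have $g\in\mathcal V_n$, and Lemma 2.3 applies. All $Z_i$ lie in $[0,M_n]$, so truncation cannot increase $Q_n$. Hence

$$Q(m_n)\le Q_n(m_n)+\varepsilon_n\le Q_n(\tilde m_n)+\varepsilon_n\le Q(g)+s_n\delta_n^2+2\varepsilon_n .\tag{8}$$

Since $s_n\delta_n^2\to0$, identity (2) gives

$$\limsup_{n\to\infty}\int|m_n-m^*|^2p\,d\mu\le\int|g-m^*|^2\,d\mu .$$

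Step functions are dense in $L_2(\mu)$ and $0\le m^*\le b$, so the right side can be made arbitrarily small. This proves (5). Under (U), formulas (5) and (6) coincide.

Finally, for every $\eta>0$,

$$\int|m_n-m^*|^2d\mu\le\eta^{-1}\int|m_n-m^*|^2p\,d\mu+b^2\mu(p<\eta).$$

If $p>0$ $\mu$-a.e., it follows that $m_n\to m^*$ in $L_2(\mu)$ a.s. This gives the last assertion. □

*Proof of Proposition 2.4.* Let $X,Y,R,L$ be independent and uniform on $[0,1]$, $\{1,2,\theta\}$, $[3,4]$ and $[1,7]$ respectively, where $\theta\in\{5,6\}$. The event $A=0$ forces $Y=2$, and $H_1$–$H_5$ hold with $I=3/2$ and $T=5/2$.

When $Y=\theta$ we have $R<Y$, so $(Z,A)$ is determined by $(R,L)$. The law of the data therefore does not depend on $\theta$. But $m\equiv8/3$ for $\theta=5$ and $m\equiv3$ for $\theta=6$, and no estimator can converge a.s. to both. □

**Remark 3.1.** The definition of $\tilde m_n$ in [4] can be read in other ways. The same proof covers the following ones.

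(a) Suppose $\tilde m_n$ minimizes $Q_n$ over $\mathcal F_n$, as in [4, (7)]. Every step function lies in $\mathcal F_n$ for large $n$, so (8) holds without the term $s_n\delta_n^2$. Theorem 2.1 follows, and Lemma 2.3 is not needed.

(b) Suppose only that $\tilde m_n\in\mathcal F_n$ and that $Q_n(\tilde m_n)\le Q_n(g)+o(1)$ uniformly over the $[0,b]$-valued step functions $g$ on $\lceil\log n\rceil$ equal intervals. The proof in [4] relies on both properties. Apply (8) to such step functions $g_n$, chosen to converge uniformly to a continuous $g:[0,1]\to[0,b]$. Continuous functions are dense in $L_2(\mu)$, so Theorem 2.1 holds again.

(c) Suppose the $f_j$ are orthonormal for the unweighted empirical measure, while $\hat c_j=\frac1n\sum_i\hat W_iZ_if_j(X_i)$. This is the construction of Section 1.3 with unit weights and responses $\hat W_iZ_i$. By (3), these responses are uniformly close to $W_iZ_i$ and eventually lie in $[0,2wb]$. The same proof, with risk $\mathbf E|f(X)-WZ|^2$, shows that $\bar m_n=\mathbf T_{[0,2wb]}\tilde m_n$ converges a.s. in $L_2(\mu)$ to $\mathbf E(WZ|X=\cdot)=pm^*$. Since $0\le pm^*\le T_Z$, we have

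$$|m_n-pm^*|\le|\bar m_n-pm^*|+T_Z-M_n,$$

and $M_n\to T_Z$ a.s. So $m_n$ has the same limit, and (6) holds under (U).
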